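# Submodular Function Minimization with Nearly Linear Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $s$ servers holds a submodular function on a common ground set of $n$ elements, with integer values of magnitude at most $2^L$. We give a zero-error randomized protocol in the coordinator model that finds an exact minimizer of the sum using $\widetilde O(snL)$ bits in expectation. Local computation is unrestricted. Cutting-plane methods, including the finite-sum protocol of Ghadiri, Lee, Padmanabhan, Swartworth, Woodruff, and Ye (STOC 2024), cost about $n^2$ bits per server on this problem. To our knowledge, no subquadratic bound was known even for two servers. For polylogarithmic $L$, our bound is optimal up to logarithmic factors.

As consequences, two players who each hold a matroid can find a largest common independent set with $\widetilde O(n)$ bits, and $s$ servers can find a minimum source–sink cut in a capacitated directed graph or hypergraph with $\widetilde O(snL)$ bits. The best two-player bounds we know of for matroid intersection and capacitated directed cuts were $\widetilde O(n^{3/2})$.

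Our main tool is a new exchange theorem. The difference of any two points of a base polytope is a sum of two-coordinate exchanges which, after scaling by $\Omega(1/\log^2 n)$, can be applied at their midpoint with arbitrary signs without leaving the polytope. This lets us replace a dense subgradient by one sampled pair of elements.

## 1 Introduction

When the data of an optimization problem is spread over several machines, a basic question is how many bits they must exchange. For convex problems in $d$ variables, the usual answer is at least quadratic in $d$. A cutting-plane method takes $\widetilde O(d)$ steps, and each step sends a vector of length $d$. Some quadratic term is necessary in general, since solving linear systems with $L$-bit entries requires $\Omega(d^2L)$ bits [VWW20].

Ghadiri et al. [GLP+24] improved the dependence on the number $s$ of machines. They obtained $\widetilde O(sdL+d^2L)$ bits for least squares and $\widetilde O(sd^{1.5}L+d^2L)$ bits for well-conditioned linear programs. Building on [DJL+22], they also treated sums of nonsmooth convex functions, with decomposable submodular minimization as an application. There, a summand with $d_i$ variables costs $\widetilde O(d_i^2)$ words on a shared blackboard. For submodular functions on $n$ common elements, this is $\widetilde O(sn^2)$ words.

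Some special cases of submodular minimization are known to be cheaper for two players. Bipartite matching takes $\widetilde O(n)$ bits, because its cutting planes are single edges [BBE+22]. Capacitated flows take $\widetilde O(n^{3/2})$ bits by interior-point methods [GJ25, BSW26]. Matroid intersection takes $\widetilde O(n^{3/2})$ bits by simulating the rank queries of [CLS+19].

A general submodular function has no edges to send. It cannot even be approximated within a subpolynomial factor by a description of polynomial size [BH18]. We show that it can nevertheless be minimized at nearly the cost of sending one subgradient.

**Our setup.** We use the following standard model.

**Definition 1.1 (Coordinator Model).** Each of $s$ servers has a private two-way channel to a coordinator. The cost of a protocol is the total number of bits sent over all channels in both directions. The parties have private randomness and unlimited computational power.

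### 1.1 Our Contributions

Table 1 compares our results with the best earlier bounds that we know of.

| Problem | Parties | Earlier bound | This paper |
|---|---|---|---|
| Submodular minimization | $s$ | $\widetilde O(sn^2)$ [Jia22, GLP+24] | $\widetilde O(sn)$ |
| Matroid intersection | 2 | $\widetilde O(n^{3/2})$ [CLS+19] | $\widetilde O(n)$ |
| Capacitated directed minimum cut | 2 | $\widetilde O(n^{3/2})$ [GJ25, BSW26] | $\widetilde O(n)$ |

*Table 1: Bits needed for exact solutions when all values are polynomially bounded integers.*

#### 1.1.1 Submodular Function Minimization

**Problem 1.2.** Let $|V|=n$. Server $i\in[s]$ holds a submodular function $F_i:2^V\to\mathbb Z$ with $F_i(\emptyset)=0$ and $|F_i|\le 2^L$, where $L\ge1$. The coordinator must output a minimizer of $F=\sum_iF_i$ and its value.

**Theorem 1.3 (Submodular Minimization in the Coordinator Model).** There is a randomized protocol that always solves Problem 1.2 correctly and whose expected communication is
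$$O\big(sn\,(L+\log(sn))\log^9(sn)\big)\ \text{ bits}.$$

Unlike the bounds for linear systems and regression, this bound has no quadratic additive term.

**Remark 1.4.** The theorem concerns communication only. We claim no bound on running time or evaluation queries. It also does not exploit small supports: if $F_i$ depends on only $d_i$ elements and $\sum_i d_i^2\ll sn$, the blackboard bound of [GLP+24] is smaller.

#### 1.1.2 An Exchange Theorem for Base Polytopes

The base polytope of a submodular function $F$ with $F(\emptyset)=0$ is
$$B(F)=\{y\in\mathbb R^V:\ y(S)\le F(S)\text{ for all }S,\ \ y(V)=F(V)\}.$$
An *arc* is an ordered pair $e=(u,v)$ of distinct elements, and $\chi_e=\mathbf 1_u-\mathbf 1_v$. A *flow* $\phi$ gives each arc a nonnegative weight. We write $\partial\phi=\sum_e\phi_e\chi_e$. We write $\operatorname{cut}_\phi(S)$ for the weight of the arcs with exactly one end in $S$, in either direction.

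**Theorem 1.5 (Exchange Theorem).** For every $n\ge2$ there is $\gamma=\Omega(1/\log^2n)$ with the following property. For every submodular $F$ on $n$ elements with $F(\emptyset)=0$, and all $y,y'\in B(F)$, there is a flow $\phi$ with $\partial\phi=y'-y$ and
$$\gamma\operatorname{cut}_\phi(S)\le 2F(S)-y(S)-y'(S)\qquad\text{for all }S\subseteq V.$$

Equivalently, $\frac{y+y'}2+\frac\gamma2\sum_e\sigma_e\phi_e\chi_e\in B(F)$ for every choice of $\sigma_e\in[-1,1]$. Strongly base-orderable matroids have an exact, integral property of this kind, which fails for general matroids (see [Sch03]). Theorem 1.5 shows that a fractional version always holds, up to logarithmic factors.

#### 1.1.3 Matroid Intersection and Minimum Cuts

Both protocols below have zero error, and their costs are in expectation.

**Corollary 1.6.** Two players, each holding a matroid on the same $n$ elements, can find a largest common independent set with $\widetilde O(n)$ bits.

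**Corollary 1.7.** Suppose the edges of a directed graph or a hypergraph on $n$ vertices are divided among $s$ servers, and their capacities are nonnegative integers of total at most $2^L$. A minimum cut between two given vertices can be found with $\widetilde O(snL)$ bits.

#### 1.1.4 Lower Bound

Known bounds for set disjointness show that the dependence on $s$ and $n$ is nearly optimal.

**Proposition 1.8.** For $s\ge2$, every protocol for Problem 1.2 with sufficiently small constant error uses $\Omega(sn/\log n)$ bits. This holds even for modular functions with $L=O(\log n)$.

### 1.2 Technical Overview

**Halving a duality gap.** Server $i$ keeps a point $y_i\in B(F_i)$, and together these points certify a lower bound on $\min F$. A phase reduces the gap by a constant factor. It works with the nonnegative functions $R_i=F_i-y_i$, suitably rescaled and truncated. Let $r_i$ be the Lovász extension of $R_i$.

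**Splitting a subgradient into arcs.** Let $z$ be a subgradient of $r_i$. Apply Theorem 1.5 to the points $0$ and $z$ of $B(R_i)$. Writing $x_e=\langle\chi_e,x\rangle$, we get
$$2r_i(x)\ \ge\ \sum_e\phi_e\,(x_e+\gamma|x_e|)\quad\text{for all }x,\qquad \sum_e\phi_e\chi_e=z.$$
Each term on the right involves only two elements. Also, each linear term comes with an absolute value on the same arc. If we sample one term, the absolute value pays for the noise in the linear part. A similar effect makes balanced directed graphs tractable [EMPS16].

**Exponential weights.** The parties keep a public sum $G$ of sampled terms and take subgradients at the mean of the density $e^{-G}$, as in continuous exponential weights [HAK07]. We scale each sample to have typical size $\varepsilon$. Its noise then lowers the potential $-\ln\int e^{-G}$ by $O(\varepsilon^2)$, while its absolute value raises the potential by about $\gamma\varepsilon$. For $\varepsilon\ll\gamma$, the surplus from $\widetilde O(n)$ rounds exceeds the difference between the potential and $\min G$. So a phase needs only $\widetilde O(n)$ arcs.

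**Proving the exchange theorem.** By duality, we must bound $\langle y'-y,h\rangle$ for functions $h$ that are Lipschitz in a sum of cut metrics. We split $h$ by scale, as in embeddings of earthmover distance [Cha02]. The piece at one scale is a function of $O(\log n)$ parities. To bound it, we adapt Razborov's swapping argument for submodular complexity measures [Raz92]. That argument needs a set and its complement to be cheap simultaneously, which fails here. We get around this by performing the swaps on top of an integer-valued offset.

### 1.3 Notation and Preliminaries

The notation $\widetilde O$ hides factors polylogarithmic in $sn$. We identify a set with its indicator vector. For $a\in\mathbb R^V$ and $x\in[0,1]^V$, define
$$\operatorname{LB}(a)=\sum_v\min(a_v,0),\qquad \rho_a(x)=\langle a,x\rangle-\operatorname{LB}(a)\ge0 .$$
If $y_i\in B(F_i)$ for all $i$, then $\operatorname{LB}(\sum_iy_i)\le\min F$.

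**Residual functions.** A *residual function* is a nonnegative submodular function $R$ with $R(\emptyset)=R(V)=0$. In particular, $0\in B(R)$. Its Lovász extension is
$$r(x)=\int_{-\infty}^{\infty}R(\{x\ge\theta\})\,d\theta=\max_{z\in B(R)}\langle z,x\rangle,$$
where the equality is Edmonds' greedy theorem [Sch03]. Thus $r$ is sublinear and is unchanged by adding a constant to $x$. Submodularity on level sets gives
$$r(x\wedge x')+r(x\vee x')\le r(x)+r(x'),\tag{1.1}$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

**Fact 1.9 (Borell's lemma [Bor74]).** There is an absolute constant $C_0$ such that the following holds. If $X$ is a real affine function of a log-concave random vector and $\mathbb E|X|\le a$ with $a>0$, then $\mathbb E\exp(|X|/(C_0a))\le2$.

**Fact 1.10 (Matrix Freedman inequality [Tro11]).** Let $Z_1,\dots,Z_T$ be symmetric $m\times m$ martingale differences. Suppose that $Z_t\preceq aI$ and $\sum_t\mathbb E_{t-1}Z_t^2\preceq\sigma^2I$ almost surely. Then some partial sum has an eigenvalue at least $1$ with probability at most $m\exp(-1/(2\sigma^2+2a/3))$.

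**Fact 1.11 (Sparsification [BSS12]).** For every flow $\phi$ there is a flow $c$ supported on $O(n)$ arcs with $\frac12\operatorname{cut}_\phi\le\operatorname{cut}_c\le\operatorname{cut}_\phi$.

## 2 The Exchange Theorem

In this section we prove Theorem 1.5. Put $Q=2F-y-y'$ and $z=y'-y$. Both $Q+z=2(F-y)$ and $Q-z=2(F-y')$ are nonnegative. Hence $Q$ is a residual function and $\pm z\in B(Q)$. Its Lovász extension $q$ therefore satisfies
$$|\langle z,x\rangle|\le q(x)\qquad\text{for all }x\in\mathbb R^V.\tag{2.1}$$

### 2.1 Functions of a Few Parities

**Lemma 2.1.** Let $X_1,\dots,X_k:V\to\mathbb Z$. Suppose $\varphi:V\to[-a,a]$ depends on $v$ only through the parities of $X_1(v),\dots,X_k(v)$. Then
$$|\langle z,\varphi\rangle|\le4a\sum_{j=1}^kq(X_j).$$

*Proof.* Let $\mathcal P_j$ be the partition of $V$ by the parities of $X_1,\dots,X_j$. Let $\xi_j$ be the indicator of a uniformly random union of classes of $\mathcal P_j$, and put $Y_j=X_1+\dots+X_j$. We first show by induction that
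$$\mathbb E\,q(Y_j+\xi_j)\le\sum_{i\le j}q(X_i).\tag{2.2}$$

For $j=0$, the function $\xi_0$ is constant and both sides vanish. For the inductive step, write $X=X_{j+1}$, take independent copies $\xi,\xi'$ of $\xi_j$, and set
$$f=Y_j+\xi+2\lceil X/2\rceil,\qquad f'=Y_j+\xi'+2\lfloor X/2\rfloor+1 .$$

- Where $X$ is even, $f=Y_{j+1}+\xi\le Y_{j+1}+1+\xi'=f'$.
- Where $X$ is odd, $f'=Y_{j+1}+\xi'\le Y_{j+1}+1+\xi=f$.

Hence $f\wedge f'=Y_{j+1}+\eta$ and $f\vee f'=Y_{j+1}+1+\eta'$. Here $\eta$ equals $\xi$ where $X$ is even and $\xi'$ where $X$ is odd, and $\eta'$ makes the opposite choice. Each of $\eta,\eta'$ is distributed as $\xi_{j+1}$. By (1.1) and sublinearity,
$$2\,\mathbb E\,q(Y_{j+1}+\xi_{j+1})\le2\,\mathbb E\,q(Y_j+\xi_j)+2q(\lceil X/2\rceil)+2q(\lfloor X/2\rfloor).$$
The level sets of $\lceil X/2\rceil$ and $\lfloor X/2\rfloor$ are those of $X$ at odd and at even thresholds, respectively. So $q(\lceil X/2\rceil)+q(\lfloor X/2\rfloor)=q(X)$, and (2.2) follows.

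Now let $A$ be any union of classes of $\mathcal P_k$. Put $f=Y_k+\xi_k$ and $f'=Y_k+(\xi_k\oplus\mathbf 1_A)$. These have the same distribution, and $(f\vee f')-(f\wedge f')=\mathbf 1_A$. By (2.1) and (1.1),
$$|z(A)|\le q(f\vee f')+q(f\wedge f')\le q(f)+q(f').$$
Taking expectations gives $|z(A)|\le2\sum_jq(X_j)$.

Finally, $z(V)=0$ implies $\langle z,\varphi\rangle=\int_{-a}^az(\{\varphi\ge\theta\})\,d\theta$. Every level set of $\varphi$ is a union of classes, so the lemma follows. ∎

### 2.2 Partitions at a Single Scale

Fix weights $\lambda_S>0$ on some family of nonempty proper subsets of $V$. All sums over $S$ below range over this family. Define
$$d(u,v)=\sum_S\lambda_S|\mathbf 1_S(u)-\mathbf 1_S(v)|,\qquad d_S=\min_{u\in S,\,v\notin S}d(u,v)>0 .$$

**Lemma 2.2.** Let $k=\lceil7\ln n\rceil$ and $\Delta>0$. There are $X_1,\dots,X_k:V\to\mathbb Z$ such that elements with the same parities are at distance less than $\Delta$, and
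$$\sum_jq(X_j)\le2k\sum_{S:\ d_S>\Delta/n^2}\frac{\lambda_SQ(S)}{\max(\Delta,d_S)}.\tag{2.3}$$

*Proof.* Call $S$ *retained* if $d_S>\Delta/n^2$. Every other set separates a pair at distance at most $\Delta/n^2$. There are at most $n^2/2$ pairs, so the sets that are not retained have total weight at most $\Delta/2$.

Let $X=\sum_{S\text{ retained}}N_S\mathbf 1_S$, where the $N_S$ are independent Poisson variables with means $\lambda_S/\max(\Delta,d_S)$. Suppose $d(u,v)\ge\Delta$. Every $S$ separating $u$ and $v$ has $\max(\Delta,d_S)\le d(u,v)$. The retained sets that separate them therefore have total mean at least
$$\frac{d(u,v)-\Delta/2}{d(u,v)}\ge\frac12 .$$
So $X(u)-X(v)$ is odd with probability at least $(1-e^{-1})/2>0.3$.

Take $k$ independent copies of $X$. The separation property fails with probability at most $\frac{n^2}{2}\,0.7^k<\frac12$. Since $q(X)\le\sum_SN_SQ(S)$, Markov's inequality shows that (2.3) fails with probability at most $\frac12$. Hence some outcome has both properties. ∎

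### 2.3 Proof of the Exchange Theorem

*Proof of Theorem 1.5.* Put $1/\gamma=\max\{1000,\ 36k(2\log_2n+3)\}$. By Farkas' lemma, the flow exists provided that
$$\langle z,h\rangle\le\gamma^{-1}\sum_S\lambda_SQ(S)$$
for all weights $\lambda$ as above and all $h:V\to\mathbb R$ with $h_u-h_v\le d(u,v)$ for every $u,v$. If the family is empty, then $h$ is constant and this is trivial.

Otherwise, let $\Delta$ range over the powers of two from $\Delta_{\min}$ to $\Delta_{\max}$. We take $\Delta_{\min}$ at most the smallest positive distance and $\Delta_{\max}$ larger than every distance. For $\Delta<\Delta_{\max}$, take the functions of Lemma 2.2, and let $K_\Delta$ be the left side of (2.3). For $\Delta_{\max}$, take no functions, so that there is one parity class and $K_{\Delta_{\max}}=0$.

At each scale, choose a representative of every parity class. Let $h_\Delta(v)$ be the value of $h$ at the representative of the class of $v$. Then $|h_\Delta-h|\le\Delta$. Moreover, $h_{\Delta_{\min}}=h$, and $h_{\Delta_{\max}}$ is constant.

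The difference $h_\Delta-h_{2\Delta}$ is bounded by $3\Delta$ and depends only on the parities at these two scales. Telescoping and applying Lemma 2.1, we get
$$\begin{aligned}
\langle z,h\rangle&\le\sum_{\Delta<\Delta_{\max}}12\Delta\,(K_\Delta+K_{2\Delta})\le18\sum_\Delta\Delta K_\Delta\\
&\le36k\sum_S\lambda_SQ(S)\sum_{\Delta<n^2d_S}\min\Big(1,\frac{\Delta}{d_S}\Big).
\end{aligned}$$
In the inner sum, the scales $\Delta\le d_S$ contribute at most $2$. There are at most $2\log_2n+1$ other scales. This proves the required inequality. ∎

## 3 Submodular Minimization in the Coordinator Model

We now prove Theorem 1.3. We may assume that $n\ge2$ and that $sn$ exceeds a large absolute constant, since otherwise the servers can send their entire functions. With $\gamma$ as in Section 2.3, set
$$\Lambda=\ln(sn),\qquad\kappa=\frac\gamma8,\qquad\varepsilon=\frac{\kappa}{100\Lambda},\qquad T=\Big\lceil\frac{n\Lambda^2}{\varepsilon^2}\Big\rceil .$$
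Then $T=O(n\Lambda^8)$ and $T\le(sn)^2$.

### 3.1 An Overview of Our Algorithm

The following proposition describes one phase.

**Proposition 3.1.** Suppose server $i$ holds a residual function $R_i$ with $|R_i(S)-R_i(S')|\le|S\triangle S'|$ for all $S,S'$, and all parties know $b\in[-1,1]^V$. Write $\rho=\rho_b$ and $P=\rho+\sum_ir_i$. There is a protocol of expected cost $O(sn\Lambda^9)$ that always ends with a point $\bar x\in[0,1]^V$ known to everyone, and a vector $w_i\in B(R_i)$ at each server $i$, such that
$$\min_{x\in[0,1]^V}\Big[\rho(x)+\sum_i\langle w_i,x\rangle\Big]\ \ge\ \frac12P(\bar x)-\frac1{100}.$$

Most of the work is done by Algorithm 1. Sections 3.2 and 3.3 analyze it, and Section 3.4 turns its output into the vectors $w_i$.

> **Algorithm 1: Exponential weights with sampled arcs**
>
> **Input.** The functions $R_i$ and the vector $b$ of Proposition 3.1.
>
> **Output.** A public point $\bar x$ and a private flow $\bar\phi_i$ at each server.
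>
> **Initialize.** $G_0=0$ and $A_0=H_0=I$.
>
> **For** $t=1,\dots,T$:
>
> 1. Everyone computes the probability density $\pi_t\propto e^{-G_{t-1}}$ on $[0,1]^V$, its mean $x^t$, and the arc lengths
> $$\ell_t(e)=\mathbb E_{x\sim\pi_t}|x_e|+\chi_e^\top A_{t-1}^{-1}\chi_e+\big(\chi_e^\top H_{t-1}^{-1}\chi_e\big)^{1/2}.$$
> 2. Server $i$ picks $z\in B(R_i)$ with $\langle z,x^t\rangle=r_i(x^t)$. It applies Theorem 1.5 to $0$ and $z$ to get a flow $\phi_i^t$. It sends $N_{i,t}$, which is $\langle\phi_i^t,\ell_t\rangle$ rounded up to a multiple of $1/s$.
> 3. Let $N_t=1+\rho(x^t)+\sum_iN_{i,t}$. The coordinator selects server $i$ with probability $N_{i,t}/N_t$. That server selects arc $e$ with probability $\phi^t_{i,e}\ell_t(e)/N_{i,t}$. In either choice, any leftover probability selects nothing. The coordinator sends $\sum_iN_{i,t}$ and the selected arc $e_t$ to all servers.
> 4. Everyone sets $\beta_t=\varepsilon/N_t$ and $\alpha_t=\varepsilon/\ell_t(e_t)$, with $\alpha_t=0$ if nothing was selected, and updates
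> $$G_t(x)=G_{t-1}(x)+2\beta_t\rho(x)+\alpha_t\big(x_{e_t}+\kappa|x_{e_t}|\big),$$
> $$A_t=A_{t-1}+\alpha_t\chi_{e_t}\chi_{e_t}^\top,\qquad H_t=H_{t-1}+\alpha_t^2\chi_{e_t}\chi_{e_t}^\top .$$
>
> **Return** $\bar x=\frac1W\sum_t\beta_tx^t$ and $\bar\phi_i=\frac1W\sum_t\beta_t\phi_i^t$, where $W=\sum_t\beta_t$.

The choices in Step 2 follow any fixed deterministic rule. The first term of $\ell_t$ controls the potential. The other two are online leverage scores in the sense of [CMP16], and they control the sampling error.

**Cost.** Theorem 1.5 gives
$$\partial\phi_i^t(S)+\gamma\operatorname{cut}_{\phi_i^t}(S)\le2R_i(S)\qquad\text{for all }S.\tag{3.1}$$
By averaging, (3.1) also holds for $\bar\phi_i$. Every point of $B(R_i)$ has entries in $[-1,1]$, so (3.1) on singletons gives $\|\phi_i^t\|_1\le2n/\gamma$. Also $0<\ell_t\le5$. Each message therefore has $O(\Lambda)$ bits, and the total cost is $O(sT\Lambda)=O(sn\Lambda^9)$. The real numbers $\alpha_t$ and $\beta_t$ are never sent, since everyone can compute them from the broadcasts.

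**Unbiasedness.** Let $\phi^t=\sum_i\phi_i^t$ and $\bar\phi=\sum_i\bar\phi_i$. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. Arc $e$ is selected with probability $\phi^t_e\ell_t(e)/N_t$, so
$$\mathbb E_{t-1}\big[\alpha_t\mathbf 1\{e_t=e\}\big]=\beta_t\phi_e^t .\tag{3.2}$$

### 3.2 Growth of the Potential

**Lemma 3.2.** With probability at least $7/8$,
$$\min_{x\in[0,1]^V}G_T(x)\ge W\big(P(\bar x)-2\kappa\big)+n\Lambda^3 .$$

*Proof.* Let $\Phi_t=-\ln\int_{[0,1]^V}e^{-G_t}$ and $g_t=G_t-G_{t-1}$. Then $\Phi_0=0$ and $\Phi_t-\Phi_{t-1}=-\ln\mathbb E_{\pi_t}e^{-g_t}$.

**One round.** The density $\pi_t$ is log-concave. Under $\pi_t$, each of the affine functions $\beta_t\rho(x)$ and $\alpha_tx_{e_t}$ has mean absolute value at most $\varepsilon$. Since $|g_t|\le2\beta_t\rho+2\alpha_t|x_{e_t}|$, Fact 1.9 and Cauchy–Schwarz give
$$\mathbb E_{\pi_t}\exp\big(|g_t|/(4C_0\varepsilon)\big)\le2 .$$
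As $\varepsilon$ is small, this implies $\mathbb E_{\pi_t}[g_t^2e^{|g_t|}]=O(\varepsilon^2)$. The inequality $e^{-g}\le1-g+g^2e^{|g|}$ then yields
$$\Phi_t-\Phi_{t-1}\ge\mathbb E_{\pi_t}g_t-O(\varepsilon^2).\tag{3.3}$$

Define
$$a_t=\alpha_t\chi_{e_t}^\top A_{t-1}^{-1}\chi_{e_t},\qquad h_t=\alpha_t^2\chi_{e_t}^\top H_{t-1}^{-1}\chi_{e_t},$$
$$\Xi_t=2\beta_t\rho(x^t)+\alpha_t\big(x^t_{e_t}+\kappa\ell_t(e_t)\big).$$
Then $a_t\le\varepsilon$, $h_t\le\varepsilon^2$, and $|\Xi_t|\le4\varepsilon$. By the definition of $\ell_t$,
$$\mathbb E_{\pi_t}g_t=\Xi_t-\kappa\big(a_t+\sqrt{h_t}\big).\tag{3.4}$$

**The main term.** We have $\langle\partial\phi^t,x^t\rangle=\sum_ir_i(x^t)$ and $N_t\le2+\rho(x^t)+\langle\phi^t,\ell_t\rangle$. By (3.2),
$$\mathbb E_{t-1}\Xi_t=\beta_t\big(P(x^t)+\rho(x^t)+\kappa\langle\phi^t,\ell_t\rangle\big)\ge\beta_t\big(P(x^t)-2\kappa\big)+\kappa\varepsilon .$$
Now use convexity of $P$, and apply Chebyshev's inequality to the martingale $\sum_t(\Xi_t-\mathbb E_{t-1}\Xi_t)$. With probability at least $15/16$,
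$$\sum_t\Xi_t\ge W\big(P(\bar x)-2\kappa\big)+\kappa\varepsilon T-16\varepsilon\sqrt T.\tag{3.5}$$

**The leverage terms.** By (3.2), $\mathbb E\sum_t\alpha_t\le\varepsilon T\cdot2sn/\gamma\le2snT$. So $\sum_t\alpha_t\le32(sn)^3$ with probability at least $15/16$. Assume this event. Then $\ln\det A_T$ and $\ln\det H_T$ are $O(n\Lambda)$. Since $\det A_t=(1+a_t)\det A_{t-1}$ and $\det H_t=(1+h_t)\det H_{t-1}$, we get
$$\sum_ta_t=O(n\Lambda),\qquad\sum_t\sqrt{h_t}\le\Big(T\sum_th_t\Big)^{1/2}=O\big(\sqrt{Tn\Lambda}\big).\tag{3.6}$$

**From the potential to the minimum.** On the same event, $D=\max G_T-\min G_T$ is polynomial in $sn$. Shrink the cube toward a minimizer of $G_T$ by the factor $1/(1+D)$. By convexity, $G_T\le\min G_T+1$ on the smaller cube. Hence
$$\min G_T\ge\Phi_T-1-n\ln(1+D)=\Phi_T-O(n\Lambda).$$

Combining this with (3.3)–(3.6),
$$\min G_T\ge W\big(P(\bar x)-2\kappa\big)+\kappa\varepsilon T-O\big(\varepsilon^2T+\varepsilon\sqrt T+\kappa\sqrt{Tn\Lambda}+n\Lambda\big).$$
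Here $\kappa\varepsilon T\ge100n\Lambda^3$, while the error term is $O(n\Lambda^{5/2})$. ∎

### 3.3 Bounding the Sampling Error

We next compare the sampled arcs with the flows they were drawn from. The comparison must hold for all sets at once, although each flow depends on the earlier samples. Let
$$U(S)=\sum_t\alpha_t|\chi_{e_t}(S)|$$
be the undirected cut function of the sample.

**Lemma 3.3 (Linear part).** With probability at least $7/8$, every $S$ satisfies
$$\sum_t\alpha_t\chi_{e_t}(S)\le W\,\partial\bar\phi(S)+\kappa U(S)+100n\Lambda .$$

*Proof.* The idea is to route each round's error through the arcs sampled earlier. Put $v_t=\alpha_t\chi_{e_t}$, so that $v_t^\top H_{t-1}^{-1}v_t\le\varepsilon^2$. Consider the list of $n+T$ vectors consisting of the standard basis vectors, born at time $0$, and the vectors $v_j$, born at time $j$. Then $H_{t-1}=\sum aa^\top$, where the sum is over the listed vectors $a$ born before time $t$.

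Multiply each error $v_t-\mathbb E_{t-1}v_t$ by $H_{t-1}H_{t-1}^{-1}$ and use (3.2). This gives
$$\sum_tv_t-W\,\partial\bar\phi=\sum_a\theta_aa,\qquad\theta_a=\sum_{t>j}a^\top H_{t-1}^{-1}(v_t-\mathbb E_{t-1}v_t),\tag{3.7}$$
where $j$ is the birth time of $a$.

Fix a position in the list, with vector $a$ and birth time $j$. Let $\sigma=1$ if $j=0$, and $\sigma=\varepsilon$ otherwise. Then $a^\top H_j^{-1}a\le\sigma^2$. For $t>j$, put $Y_t=a^\top H_{t-1}^{-1}v_t/\sigma$. By Cauchy–Schwarz, $|Y_t|\le\varepsilon$. The Sherman–Morrison formula gives
$$a^\top H_{t-1}^{-1}a-a^\top H_t^{-1}a\ge\sigma^2Y_t^2/2,$$
so $\sum_{t>j}Y_t^2\le2$ in every execution.

Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, for either sign we have
$$\mathbb E_{t-1}\exp\big(\pm(Y_t-\mathbb E_{t-1}Y_t)-Y_t^2\big)\le1 .$$
It follows that $\mathbb E\,e^{\pm\theta_a/\sigma}\le e^2$. Hence $|\theta_a|>100\Lambda\sigma$ has probability at most $2e^{2-100\Lambda}$.

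By a union bound, with probability at least $7/8$, all sampled vectors have coefficients of magnitude at most $100\Lambda\varepsilon=\kappa$, and all basis vectors have coefficients of magnitude at most $100\Lambda$. Evaluating (3.7) on $S$ proves the lemma. ∎

**Lemma 3.4 (Undirected part).** With probability at least $7/8$, every $S$ satisfies
$$U(S)\le2W\operatorname{cut}_{\bar\phi}(S)+n .$$

*Proof.* Let $X_t=\alpha_t\chi_{e_t}\chi_{e_t}^\top$, so that $X_t\preceq\varepsilon A_{t-1}$. Put $D_0=I$, $D_t=\mathbb E_{t-1}X_t$, and $C_t=\sum_{j=0}^tD_j$. By (3.2), the quadratic forms of $A_T$ and $C_T$ at $\mathbf 1_S$ are $|S|+U(S)$ and $|S|+W\operatorname{cut}_{\bar\phi}(S)$. It therefore suffices to show that $A_T\preceq2C_T$.

Since $C_T$ is random, we cannot normalize by it in advance. We instead lift the errors to a larger space. Let $M_t$ be the $(T+1)n\times n$ matrix with blocks $D_0^{1/2},\dots,D_t^{1/2},0,\dots,0$, and put $J_t=M_tC_t^{-1}$. Both matrices are determined by the first $t-1$ rounds, and
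$$J_t^\top J_t=C_t^{-1},\qquad M_{t'}^\top J_t=I\quad\text{for }t'\ge t.$$

We claim that
$$\sum_{t=1}^TJ_tD_tJ_t^\top\preceq4I.\tag{3.8}$$
Take a vector $p=(p_0,\dots,p_T)$ with blocks in $\mathbb R^n$. Then $u_t=J_t^\top p$ minimizes $\sum_{j\le t}\|D_j^{1/2}u-p_j\|^2$ over $u$. Let $m_t$ be the minimum value, with $m_{-1}=0$. We have $m_t\ge m_{t-1}+\|D_t^{1/2}u_t-p_t\|^2$, which is the "be the leader" inequality of [KV05]. Taking $u=0$ shows that $m_T\le\|p\|^2$. So $\sum_t\|D_t^{1/2}u_t-p_t\|^2\le\|p\|^2$. The triangle inequality now gives $\sum_t\|D_t^{1/2}u_t\|^2\le4\|p\|^2$, which proves (3.8).

Define $Z_t=J_t(X_t-D_t)J_t^\top$ if $A_j\preceq2C_j$ for all $j<t$, and $Z_t=0$ otherwise. These are martingale differences. In the first case $X_t\preceq2\varepsilon C_t$, so $J_tX_tJ_t^\top\preceq2\varepsilon I$. Therefore
$$Z_t\preceq2\varepsilon I,\qquad\sum_t\mathbb E_{t-1}Z_t^2\preceq2\varepsilon\sum_tJ_tD_tJ_t^\top\preceq8\varepsilon I .$$
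By Fact 1.10, all partial sums of the $Z_t$ are at most $I$, except with probability at most $(T+1)n\,e^{-1/(18\varepsilon)}\le1/8$.

On this event, $A_t\preceq2C_t$ for all $t$ by induction. Indeed, if it holds before time $t$, then
$$A_t-C_t=M_t^\top\Big(\sum_{j\le t}Z_j\Big)M_t\preceq M_t^\top M_t=C_t .$$
∎

### 3.4 Completing a Phase

*Proof of Proposition 3.1.* Run Algorithm 1. With probability at least $5/8$, the conclusions of Lemmas 3.2–3.4 all hold. The last two give
$$G_T(S)\le W\big(2\rho(S)+\partial\bar\phi(S)+4\kappa\operatorname{cut}_{\bar\phi}(S)\big)+100n\Lambda+2\kappa n .$$
The additive terms are at most $n\Lambda^3$, and $4\kappa=\gamma/2$. So Lemma 3.2 implies
$$2\rho(S)+\partial\bar\phi(S)+\frac\gamma2\operatorname{cut}_{\bar\phi}(S)\ge P(\bar x)-2\kappa\qquad\text{for all }S.\tag{3.9}$$

**Checking the outcome.** Let $\zeta=10^{-3}$, and note that $2\kappa\le\zeta$. Server $i$ sends three items:

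- A number $\hat r_i$ within $\zeta/s$ of $r_i(\bar x)$.
- A vector $\hat z_i$ with $\|\hat z_i-\partial\bar\phi_i\|_1\le\zeta/s$.
- A flow $c_i$ on $O(n)$ arcs with $\frac12\operatorname{cut}_{\bar\phi_i}-\zeta/s\le\operatorname{cut}_{c_i}\le\operatorname{cut}_{\bar\phi_i}$. It is obtained from Fact 1.11 by rounding weights down to multiples of $\zeta/(sn^2)$.

This costs $O(n\Lambda)$ bits per server. The coordinator computes
$$\mu=\min_S\Big[2\rho(S)+\sum_i\big(\hat z_i(S)+\gamma\operatorname{cut}_{c_i}(S)\big)\Big].$$
It accepts if $\mu\ge\rho(\bar x)+\sum_i\hat r_i-4\zeta$, and otherwise restarts the phase. Inequality (3.9) implies acceptance, so the expected number of attempts is less than $2$. Acceptance always implies $\mu\ge P(\bar x)-5\zeta$.

**Extracting the vectors.** Consider the function
$$2\rho(x)+\sum_i\Big\langle\hat z_i+\gamma\sum_ef_{i,e}\chi_e,\ x\Big\rangle,\qquad x\in[0,1]^V,\quad|f_{i,e}|\le c_{i,e}.$$
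Its maximum over $f$ equals the average, over the level sets of $x$, of the expression defining $\mu$. That maximum is thus at least $\mu$. By the minimax theorem, a single choice of $f$ makes the function at least $\mu$ for all $x$.

The coordinator rounds this $f$ toward zero to multiples of $\zeta/(sn^2)$ and sends $f_i$ to server $i$. The server sets
$$w_i=\frac12\Big(\partial\bar\phi_i+\gamma\sum_ef_{i,e}\chi_e\Big).$$
Then $w_i(V)=0$, and (3.1) gives $w_i(S)\le R_i(S)$. So $w_i\in B(R_i)$. The roundings in $\hat z$ and $f$ each cost at most $\zeta$. Hence, for all $x\in[0,1]^V$,
$$2\rho(x)+2\sum_i\langle w_i,x\rangle\ge\mu-2\zeta\ge P(\bar x)-7\zeta .$$
∎

### 3.5 Proof of Main Result on Submodular Minimization

*Proof of Theorem 1.3.* Server $i$ privately keeps a point $y_i\in B(F_i)$. Let $y=\sum_iy_i$. For a public scale $\Gamma$, we maintain the invariant
$$g:=\frac{\min F-\operatorname{LB}(y)}{\Gamma}\le\frac14 .$$
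Every point of $B(F_i)$ has entries of magnitude at most $2^{L+1}$, and $\min F\le0$. So the invariant holds initially with $\Gamma=sn2^{L+3}$.

**Setting up a phase.** Each server reports $y_i$ rounded to multiples of $\Gamma/(100sn)$. The sum $\tilde y$ of the reports satisfies $\|\tilde y-y\|_1\le\Gamma/100$. The coordinator clips the entries of $\tilde y/\Gamma$ to $[-1,1]$ and sends the resulting vector $b$ to all servers. Server $i$ defines
$$R_i(S)=\min_{S'\subseteq V}\Big\{\frac{F_i(S')-y_i(S')}{\Gamma}+|S\triangle S'|\Big\}.$$
The expression in braces is jointly submodular in $(S,S')$, so $R_i$ is submodular. It meets the hypotheses of Proposition 3.1, and
$$\min\Big\{1,\frac{F_i-y_i}{\Gamma}\Big\}\le R_i\le\frac{F_i-y_i}{\Gamma}.$$

Clipping gives $\rho_b\le\rho_{\tilde y/\Gamma}$ on the cube and $\rho_b(S)\ge\min\{1,\rho_{\tilde y/\Gamma}(S)\}$ on sets. Also $|\rho_{\tilde y/\Gamma}-\rho_{y/\Gamma}|\le1/100$ on the cube. Since $F-\operatorname{LB}(y)=\rho_y+\sum_i(F_i-y_i)$, we conclude that
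$$P(S)\ge\min\Big\{1,\frac{F(S)-\operatorname{LB}(y)}{\Gamma}\Big\}-\frac1{100}.\tag{3.10}$$

**Progress.** Run the protocol of Proposition 3.1, and replace $y_i$ by $y_i+\Gamma w_i$. The new point lies in $B(F_i)$. The lower bound $\operatorname{LB}(y)$ increases by
$$\Gamma\min_{x\in[0,1]^V}\Big[\rho_{y/\Gamma}(x)+\sum_i\langle w_i,x\rangle\Big]\ge\Gamma\Big(\frac12P(\bar x)-\frac2{100}\Big).\tag{3.11}$$
The value $P(\bar x)$ is an average of the values of $P$ on level sets of $\bar x$. So (3.10) gives $P(\bar x)\ge g-1/100$. The new gap is therefore at most $(g/2+0.025)\Gamma\le0.15\Gamma$. The invariant continues to hold when we replace $\Gamma$ by $3\Gamma/4$.

**Termination.** Stop after the first phase with $\Gamma\le1$. The increase in (3.11) is at most $g\Gamma\le\Gamma/4$, so $P(\bar x)\le0.54$. Some level set $S$ of $\bar x$ then has $P(S)\le0.54$. By (3.10),
$$F(S)-\min F\le0.55\,\Gamma<1 .$$
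Since $F$ is integer-valued, $S$ is a minimizer. The servers send their values on the at most $n+1$ level sets of $\bar x$, and the coordinator outputs the best one.

**Communication complexity.** There are $O(L+\Lambda)$ phases, each of expected cost $O(sn\Lambda^9)$. The first report of the $y_i$ and the final evaluations cost $O(sn(L+\Lambda))$ bits. A phase changes each entry of $y_i$ by at most $\Gamma$. Given the previous report, each later report therefore takes $O(\Lambda)$ bits per entry, as does the vector $b$. ∎

## 4 Applications

### 4.1 Minimum Cuts

*Proof of Corollary 1.7.* Let $a$ be the source, and let the ground set consist of all vertices other than the source and the sink. Let $F_i(S)$ be the capacity that server $i$ contributes to the cut $S\cup\{a\}$, minus its contribution to the cut $\{a\}$. This function is submodular, so Theorem 1.3 applies. ∎

### 4.2 Matroid Intersection

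Our protocol gives a nearly optimal fractional solution. We round it with random walks, following the idea that Goel, Kapralov, and Khanna used for regular bipartite graphs [GKK13]. The matroid facts below can be found in [Sch03, Chapters 39–41].

*Proof of Corollary 1.6.* Let the matroids have rank functions $\operatorname{rk}_1$ and $\operatorname{rk}_2$, and let $\nu$ be the optimum. We may assume that $n$ is large. Run the protocol of Theorem 1.3 on
$$F_1(S)=\operatorname{rk}_1(S),\qquad F_2(S)=\operatorname{rk}_2(V\setminus S)-\operatorname{rk}_2(V).$$
By the matroid intersection theorem, $\min F=\nu-\operatorname{rk}_2(V)$.

At the end, $y_1$ and $-y_2$ lie in the base polytopes of the two matroids, and the gap is at most $1/4$. So the entries of $y_1\wedge(-y_2)$ sum to at least $\nu-1/4$. The players exchange $y_1$ and $-y_2$, rounded down to multiples of $1/(4n)$, and take the coordinatewise minimum $p$. This vector lies in both independent set polytopes and has $p(V)\ge\nu-1/2$.

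**A circulation.** Let $I$ be a common independent set with $|I|<\nu$. Below, $u$ ranges over $I$ and $v$ over $V\setminus I$. Call $v$ *$k$-free* if $I+v$ is independent in matroid $k$.

For any set $J$ independent in matroid $k$, the elements $v\in J\setminus I$ that are not $k$-free can be matched to distinct elements $u\in I\setminus J$ with $I-u+v$ independent. To see this, extend $J\cap\operatorname{span}(I)$ to a basis of $\operatorname{span}(I)$ using elements of $I$, and take an exchange matching between that basis and $I$.

Write $p$ as a convex combination of independent sets $J$ and average these matchings. This gives weights $a_k(u,v)\ge0$ on the valid exchanges of matroid $k$ such that:

- $\sum_ua_k(u,v)$ equals $0$ if $v$ is $k$-free, and $p_v$ otherwise.
- $d_k(u):=1-p_u-\sum_va_k(u,v)$ is nonnegative.

Add a vertex $o$ and form the following weighted digraph.

| Arc | Weight |
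|---|---|
| $u\to v$ | $a_1(u,v)$ |
| $v\to u$ | $a_2(u,v)$ |
| $o\to v$, for $1$-free $v$ | $p_v$ |
| $v\to o$, for $2$-free $v$ | $p_v$ |
| $u\to o$ | $d_1(u)$ |
| $o\to u$ | $d_2(u)$ |

The weights form a circulation, and at most one unit passes through each element. Let $m$ be the total of $p_v$ over the $1$-free elements. Summing the definition of $d_1$ gives
$$m-d_1(I)=p(V)-|I|>0 .$$

**Finding an augmenting path.** Start at a $1$-free element $v$ chosen with probability $p_v/m$. Follow random outgoing arcs, chosen in proportion to their weights, until reaching $o$. Each step can be sampled by one player and announced in $O(\log n)$ bits.

Because the weights form a circulation, the expected number of uses of an arc is at most its weight divided by $m$. So the walk makes at most $n/m$ visits to $V$ in expectation. Its last element lies in $I$ with probability at most $d_1(I)/m$. Otherwise, its last element is $2$-free. By Wald's identity, repeating the walk until it ends at a $2$-free element takes at most $n/(p(V)-|I|)$ visits in expectation.

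The players then run breadth-first search in the exchange graph restricted to the elements of the successful walk, announcing each element at most once. This finds a shortest path, within those elements, from a $1$-free element to a $2$-free element. Such a path is a shortest augmenting path for the minors obtained by contracting the rest of $I$ and deleting all other elements. Augmenting along it therefore gives a larger common independent set.

Starting from $I=\emptyset$, the expected total number of visits is at most
$$\sum_{j=0}^{\nu-1}\frac{n}{\nu-j-1/2}=O(n\log n).$$
The rounding thus costs $O(n\log^2n)$ bits in expectation. ∎

## 5 Lower Bound

*Proof of Proposition 1.8.* In set disjointness, server $i$ holds $X_i\subseteq V$, and the task is to decide whether $\bigcap_iX_i$ is empty. This requires $\Omega(n)$ bits for two servers [KS92]. It requires $\Omega(sn)$ bits in the coordinator model when $s=\Omega(\log n)$ [BEO+13]. Together these give $\Omega(sn/\log n)$ for all $s\ge2$.

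Set $F_1(S)=2|S\setminus X_1|-|S|$, and $F_i(S)=2|S\setminus X_i|$ for $i\ge2$. In the sum, an element has weight $-1$ if it lies in every $X_i$, and positive weight otherwise. Hence $\min F=-|\bigcap_iX_i|$, which decides disjointness. ∎

## 6 Conclusion and Future Directions

We close with three questions that this work leaves open.

**Evaluation queries.** A phase samples only $\widetilde O(n)$ arcs, but the flows that they come from are obtained by duality from a linear program with exponentially many constraints. Can suitable arcs be sampled with few evaluations? This would be a step toward a subquadratic query algorithm for submodular minimization.

**Varying supports.** Algorithm 1 contacts every server in every round. If $F_i$ depends on only $d_i$ elements, do $\widetilde O(L\sum_id_i)$ bits suffice?

**Weighted problems.** It would be interesting to extend the nearly linear bound to weighted matroid intersection and minimum-cost submodular flow.

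## References

- [BBE+22] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay, D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. FOCS 2022.
- [BEO+13] M. Braverman, F. Ellen, R. Oshman, T. Pitassi, V. Vaikuntanathan. A tight bound for set disjointness in the message-passing model. FOCS 2013.
- [BH18] M.-F. Balcan, N. Harvey. Submodular functions: learnability, structure, and optimization. SIAM J. Comput., 2018.
- [Bor74] C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.
- [BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
- [BSW26] J. van den Brand, Z. Song, A. Weng. Computing flows in subquadratic space. arXiv:2605.09547, 2026.
- [Cha02] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
- [CLS+19] D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla, S. C. Wong. Faster matroid intersection. FOCS 2019.
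- [CMP16] M. B. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.
- [DJL+22] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS 2022.
- [EMPS16] A. Ene, G. Miller, J. Pachocki, A. Sidford. Routing under balance. STOC 2016.
- [GJ25] H. Gholizadeh, Y. Jiang. A subquadratic two-party communication protocol for minimum cost flow. Preprint, 2025.
- [GKK13] A. Goel, M. Kapralov, S. Khanna. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. SIAM J. Comput., 2013.
- [GLP+24] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC 2024. arXiv:2403.19146.
- [HAK07] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. Machine Learning, 2007.
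- [Jia22] H. Jiang. Minimizing convex functions with rational minimizers. J. ACM, 2022.
- [KS92] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. SIAM J. Discrete Math., 1992.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. J. Comput. Syst. Sci., 2005.
- [Raz92] A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.
- [Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- [Tro11] J. Tropp. Freedman's inequality for matrix martingales. Electron. Commun. Probab., 2011.
- [VWW20] S. Vempala, R. Wang, D. P. Woodruff. The communication complexity of optimization. SODA 2020.
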